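# The Round Complexity of Every Data Layout

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the assignment of training examples to workers governs the number of synchronizations in smooth, strongly convex learning. The assignment may be static or redrawn in every round, and the workers' data may overlap in any pattern. We attach to it one number $\sigma\in[0,1]$, the value of a semidefinite program. For condition number $\kappa\ge\sigma^{-2}$, the optimal number of rounds is $\sigma\sqrt\kappa\,\ln(1/\varepsilon)$, up to factors polylogarithmic in $\kappa$ and in the number of possible working sets. The lower bound holds for all randomized algorithms, even with exact local solvers. Two consequences follow. When no worker holds more than half of the data, the best way of storing $r$ copies of each example saves a factor $\Theta(\sqrt r)$. And switching at random among $r$ partitions is worth as much, up to logarithms, as running all of them at once.

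## 1 Introduction

On a machine with many cores and several memory domains, a training algorithm must decide which worker reads which examples between two synchronizations. The SySCD solver of Ioannou, Mendler-Dünner and Parnell (2019) makes three such decisions. It groups examples into fixed buckets, splits the buckets statically and without replication across numa nodes, and re-partitions them at random among the threads of each node. In their experiment re-partitioning removed about half of the epochs, and they asked for a rigorous analysis of the effect.

Behind that request lies a design question. Hardware permits some ways of assigning data and forbids others. What is the best convergence that any algorithm can obtain from a given way? We answer this question in the worst case over the data.

*Setup.* Starting from $w=0$, we minimize

$$F(w)=\ell(w)+\frac\mu2\|w\|^2,\qquad \ell=\frac1n\sum_{i=1}^n\ell_i,\tag{1}$$

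where each $\ell_i:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth, and $\kappa=L/\mu\ge1$. For generalized linear models, the dual of (1) is the partially separable objective treated by SySCD. We write $w^\star$ for the minimizer and $F^\star$ for the minimum.

A *layout* gives each worker a *working set* $A\subseteq[n]$. The sets may overlap, and together they must cover $[n]$. A *scheme* is a finite menu of layouts, from which the algorithm picks one in each round. A scheme with a single layout is *static*. We write $\mathcal A$ for the family of all working sets that occur in the scheme.

**Contributions.**

1. We define the *sampling error* $\sigma$ of a scheme and prove that every algorithm needs $\Omega\big(\sigma\sqrt{\kappa/\ln(2|\mathcal A|)}\,\ln\frac1\varepsilon\big)$ rounds (Theorem 1).
2. We give algorithms that match this bound.
   - *Static schemes:* a deterministic method takes $O\big((1+\sigma\sqrt\kappa)\ln\frac1\varepsilon\big)$ rounds (Theorem 2).
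   - *Dynamic schemes:* a randomized method, using one layout per round, needs only a further factor $O(\ln^3(2\kappa))$ (Theorem 3).
3. We evaluate the bounds for replication, numa nodes and buckets. For $r$-fold replication they agree up to a universal constant (Theorem 4).

## 2 Background

Two kinds of assignment are well understood. For a *disjoint partition* of arbitrary data, Arjevani and Shamir (2015) show that $\Theta(\sqrt\kappa\ln\frac1\varepsilon)$ rounds are needed within a class of span algorithms. Scaman et al. (2017) and Hendrikx et al. (2020) extend this to networks. If each worker instead holds $m$ *uniformly random* examples, Lee et al. (2015) obtain $\tilde O(1+\sqrt{\kappa/m})$ rounds given enough spare samples, together with a lower bound for a class of first-order methods. That model requires a global shuffle of the data. Schemes such as SySCD's are designed to keep data movement local.

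For *re-partitioning*, Mendler-Dünner and Lucchi (2020) express the rate of CoCoA (Smith et al., 2018) and related methods through an expected inverse preconditioner. Their quantity depends on the data and describes one family of algorithms. The graph oracle model of Woodworth et al. (2018) covers all algorithms, but it restricts the flow of information and does not restrict access to examples.

*Replication* across numa nodes was studied experimentally by Zhang and Ré (2014). In gradient coding it protects against stragglers (Tandon et al., 2017), and expander graphs give good placements for that purpose (Raviv et al., 2018). We know of no tight result on its effect on the number of rounds. The best bound we can derive from earlier work uses methods for similar local objectives (Shamir et al., 2014; Jiang et al., 2024). A good $r$-fold replication has average dissimilarity $O(L/\sqrt r)$, for which these methods save a factor $r^{1/4}$. We show that the true saving is $r^{1/2}$.

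Our parameter is a relative of the worst-case error of linear mean estimators studied by Chen, Valiant and Valiant (2020) and Brown-Cohen (2021). In our version the weights are nonnegative and the sampling distribution is optimized. Using the two sides of one semidefinite program for matching bounds is modeled on Reichardt's (2009) work in quantum query complexity.

## 3 Bottleneck Analysis

We allow very strong local computation, so that only the scheme limits the algorithm. A worker with set $A$ makes a *query* by choosing a point $z$ and weights $v_i\ge0$. It receives

$$p=\arg\min_w\ \sum_{i\in A}v_i\ell_i(w)+\tfrac12\|w-z\|^2$$

together with $\ell_i(p)$ and $\nabla\ell_i(p)$ for all $i\in A$. This includes gradient evaluations, dual coordinate steps and exact CoCoA subproblems.

In each round a worker makes up to $H$ adaptive queries, where $H$ is any finite number independent of $d$. The workers then share everything they have seen. Layouts, queries and the output $\hat w$ may be arbitrary measurable functions of the available information and a shared random seed.

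Let $R^\star(\varepsilon)$ be the least number of rounds in which some algorithm achieves

$$\mathbb E F(\hat w)-F^\star\le\varepsilon\,(F(0)-F^\star)$$

on every instance of (1), in every dimension. The instance may depend on the scheme but not on the seed. Throughout, $\varepsilon\le1/4$, and $c,C$ denote universal positive constants.

The bottleneck turns out to be how well one worker can estimate an average over all examples.

**Definition 1.** The *sampling error* of $\mathcal A$ is the least $\sigma\ge0$ for which there are a probability distribution $\pi$ on $\mathcal A$ and weights $W_{Ai}\ge0$, with $W_{Ai}=0$ for $i\notin A$, such that

$$\sum_{A\in\mathcal A}\pi_A\Big\|\frac1n\sum_{i=1}^n(W_{Ai}-1)\,a_i\Big\|^2\le\frac{\sigma^2}n\sum_{i=1}^n\|a_i\|^2\tag{2}$$

for all real numbers $a_1,\dots,a_n$.

Summing over coordinates extends (2) to vectors $a_i$. The choice $W=0$ shows that $\sigma\le1$. Appendix A.1 writes $\sigma^2$ as a semidefinite program and proves the following dual form.

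**Lemma 1.** For vectors $b_1,\dots,b_n$ in a Euclidean space, let $\bar b$ denote their mean. Then

$$\sigma=\max_{\frac1n\sum_i\|b_i\|^2\le1}\ \min_{A\in\mathcal A}\ \operatorname{dist}\big(\bar b,\ \operatorname{cone}\{b_i:i\in A\}\big).$$

**Theorem 1.** For every scheme,

$$R^\star(\varepsilon)\ \ge\ c\,\frac{\sigma\sqrt\kappa}{\sqrt{\ln(2|\mathcal A|)}}\,\ln\frac1\varepsilon .$$

*Proof sketch.* The usual hard instance is a chain whose links alternate between workers. Overlap weakens it, because a link that many workers cannot see must be carried by few examples. We replace the chain by a tube in the space of the vectors $b_i$ of Lemma 1.

The tube points in direction $\bar b$, and the optimization variable is a function on the tube. The loss $\ell_i$ is the squared distance to the cone of nonnegative functions that are nondecreasing along $b_i$. For each $A$, Lemma 1 gives a linear coordinate that grows along the tube but does not grow along any $b_i$ with $i\in A$. Worker $A$ cannot advance in that coordinate. All these coordinates agree to within $O(\sqrt{\ln(2|\mathcal A|)}/\sigma)$ on the tube, which bounds the progress of one round. Yet the minimizer extends to distance of order $\sqrt\kappa\ln\frac1\varepsilon$. The full proof is in Appendices A.2 and A.3. ∎

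## 4 Algorithmic Optimizations

We now turn an optimal pair $(\pi,W)$ into algorithms. We use the Bregman divergences

$$D_i(u,w)=\ell_i(u)-\ell_i(w)-\langle\nabla\ell_i(w),u-w\rangle .$$

### 4.1 Reweighted Local Subproblems

In a static scheme all working sets are available in every round. Each worker minimizes a model of $F$ in which its examples carry the weights $W_{Ai}$, and the solutions are averaged according to $\pi$. The few examples that receive too little total weight are handled by a gradient step.

**Algorithm 1** (static scheme).

1. Set $\omega_i=\sum_A\pi_AW_{Ai}$ and $I=\{i:\omega_i\ge\frac12\}$.
2. Set $\gamma=4\mu+8\sigma^2L$, $\theta=\sqrt{\mu/\gamma}$ and $x_0=z_0=0$.
3. For $t=0,1,\dots$:
   - Set $y=(x_t+\theta z_t)/(1+\theta)$.
   - In one round, compute $g=\frac1n\sum_{i\in I}\nabla\ell_i(x_t)+\frac1n\sum_{i\notin I}\nabla\ell_i(y)$.
   - In a second round, each worker computes
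   $$w_A=\arg\min_w\ \langle g,w\rangle+\frac1n\sum_{i\in A\cap I}\frac{W_{Ai}}{\omega_i}D_i(w,x_t)+\frac\mu2\|w\|^2+\frac{\gamma-\mu}2\|w-y\|^2 .$$
   - Set $x_{t+1}=\sum_A\pi_Aw_A$ and $z_{t+1}=x_t+(x_{t+1}-x_t)/\theta$.

Each worker sends one vector per round. The subproblem is a reweighted form of DANE (Shamir et al., 2014), and the outer loop is the accelerated proximal point method (Güler, 1992). The divergences are anchored at $x_t$ and not at $y$. This lets the convexity slack of the accelerated analysis absorb the error of the local models, as it absorbs the variance in Katyusha (Allen-Zhu, 2017).

### 4.2 Dynamic Re-Partitioning

In a dynamic scheme only one layout is available per round, so the average over $\pi$ cannot be formed. We draw one set $A\sim\pi$ instead and use a layout that contains it.

The resulting local solution is close to its target in Euclidean norm. It may still fit the unseen examples badly, which makes it a poor anchor for the next step. We repair it by a recursion of depth $O(\ln\ln\kappa)$ over more strongly regularized problems. Appendix A.5 gives the procedure.

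### 4.3 Convergence Analysis

**Theorem 2.** For every static scheme, Algorithm 1 satisfies

$$F(x_t)-F^\star\le2\Big(1-\frac1{\sqrt{4+8\sigma^2\kappa}}\Big)^t\,(F(0)-F^\star).$$

Hence $R^\star(\varepsilon)\le C(1+\sigma\sqrt\kappa)\ln\frac1\varepsilon$.

**Theorem 3.** For every scheme,

$$R^\star(\varepsilon)\le C(1+\sigma\sqrt\kappa)\,\ln^3(2\kappa)\,\ln\frac1\varepsilon .$$

*Proof sketch.* Averaging the local solutions creates one cross term, which pairs their spread with the change in the individual gradients. Inequality (2) bounds this term, and a proximal weight of order $\sigma^2L$ absorbs it. The average then satisfies the same descent inequality as an exact proximal step. For Theorem 3, the recursion computes that proximal step to high accuracy from single draws of $A$. See Appendices A.4 and A.5. ∎

For a static layout on $K$ workers with $\sigma^2\kappa\ge1$, Theorems 1 and 2 differ by a factor $O(\sqrt{\ln K})$. Moreover, $\sigma$ depends only on $\mathcal A$. A menu used one layout at a time is therefore as good, up to the logarithmic factors above, as the static scheme that has a worker for every set in the menu.

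## 5 Evaluation

We evaluate the bounds analytically for several schemes. The proofs are in Appendix A.6.

### 5.1 Replication

**Theorem 4.**

(a) Suppose that every member of $\mathcal A$ has at most $n/2$ examples, and that every example lies in at most $r$ members. Then $R^\star(\varepsilon)\ge c\sqrt{\kappa/r}\,\ln\frac1\varepsilon$. The same holds if every working set is contained in a member of such a family.

(b) Let $r\le K/4$ and $n>3K\ln(2K)$. There is a static layout on $K$ workers, with $r$ copies of each example and at most $2rn/K$ examples per worker, for which $\sigma^2\le2/r$. For this layout, $R^\star(\varepsilon)\le C(1+\sqrt{\kappa/r})\ln\frac1\varepsilon$.

For $r\le\kappa$, the best $r$-fold replication thus needs $\Theta(\sqrt{\kappa/r}\ln\frac1\varepsilon)$ rounds, with constants independent of $K$ and $n$. The layout in (b) is fixed once and works for every dataset.

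The size condition in (a) is needed. If the data are split into $K$ equal shares and worker $k$ stores all shares except the $k$-th, then $\sigma=1/K$.

### 5.2 Numa Nodes and Contiguous Copies

Suppose that, as in SySCD, every working set stays inside one of at least two equally loaded numa nodes. Then Theorem 4(a) applies with $r=1$. No re-partitioning inside the nodes improves the worst-case order $\sqrt\kappa\ln\frac1\varepsilon$, whereas copies across nodes can.

The pattern of the copies matters. Suppose that $4\mid n$ and that each worker stores at most $n/4$ cyclically consecutive examples. Every working set then lies in the union of two adjacent quarters, so Theorem 4(a) applies with $r=2$. Contiguous replication of this kind saves at most a constant factor, however many copies it makes.

### 5.3 Buckets and Shuffling

**Proposition 1.** Let the examples be grouped into fixed buckets of size $B$.

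(a) If every working set consists of whole buckets and has at most $m\le n/2$ examples, then $\sigma\ge\frac14\sqrt{B/m}$.

(b) Let there be $q$ workers and $q^e$ buckets, indexed by $\mathbb F_q^e$. Choose $r$ nonzero, pairwise non-proportional linear forms. Each form defines a partition, in which worker $k\in\mathbb F_q$ receives the buckets where the form equals $k$. This menu has $\sigma\le1/\sqrt r$.

In (b) one may take $r=q^{e-1}=m/B$. By Theorems 3 and 4(a), this scheme has round complexity $\tilde\Theta(\sqrt{\kappa B/m}\,\ln\frac1\varepsilon)$ for $\kappa\ge m/B$. Buckets therefore cost it a factor $\sqrt B$.

Drawing one of these layouts takes about $\log_2(m/B)$ random bits. By (a), a full permutation of the buckets improves $\sigma$ by at most a factor 4. This bears on the shuffling overhead, one of the four bottlenecks reported for parallel coordinate descent by Ioannou et al. (2019).

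## 6 Conclusion

The worst-case value of a data layout is determined by how well one worker can estimate a mean with nonnegative weights. The optimal weights give a near-optimal algorithm, and the dual solution gives a hard instance.

Three limitations remain. The factor $\sqrt{\ln|\mathcal A|}$ is small for static layouts and for shuffles with short seeds, but not for the menu of all partitions. The upper bounds cover generalized linear models, while the lower bound uses general smooth losses. Finally, we count global synchronizations only, and networks with several latency scales remain open.

## A Appendix

### A.1 The Semidefinite Program

Write $W_A=(W_{Ai})_i$. Inequality (2) says that

$$\sum_A\pi_A(W_A-\mathbf 1)(W_A-\mathbf 1)^\top\preceq n\sigma^2\,\mathrm{Id}.$$

By a Schur complement, this is a linear matrix inequality in $\sigma^2$, $\pi_A$ and $\pi_AW_A$.

The least $\sigma$ is attained. Take a minimizing sequence along which $\pi$ converges. The vectors $W_A$ stay bounded whenever the limit of $\pi_A$ is positive, and the other terms can be dropped.

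*Proof of Lemma 1.* Let $\mathcal M$ be the convex hull of the matrices $M_v=(v-\mathbf 1)(v-\mathbf 1)^\top/n^2$, where $v\ge0$ is supported on some member of $\mathcal A$. Let $\mathcal G=\{G\succeq0:\operatorname{tr}G\le n\}$.

In a convex combination, replacing several vectors $v$ that belong to the same $A$ by their weighted mean decreases the matrix in the semidefinite order. Hence

$$\sigma^2=\inf_{M\in\mathcal M}n\lambda_{\max}(M)=\inf_{M\in\mathcal M}\max_{G\in\mathcal G}\langle M,G\rangle=\max_{G\in\mathcal G}\inf_v\langle M_v,G\rangle .$$

The last step is Sion's minimax theorem, which applies because $\mathcal G$ is compact and convex. If $G$ is the Gram matrix of $b_1,\dots,b_n$, then $\langle M_v,G\rangle=\|\frac1n\sum_iv_ib_i-\bar b\|^2$. This gives the claim. ∎

### A.2 The Hard Instance

**Definition 2.** A *certificate of width $\tau$* consists of vectors $b_1,\dots,b_n\in\mathbb R^N$, linear forms $c_A$ for $A\in\mathcal A$, and a function $\psi$ in the Sobolev space $H^1(\mathbb R^N)$ with $\int\psi^2=1$, such that:

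- **(C1)** $c_A(\bar b)=1$, and $c_A(b_i)\le0$ for $i\in A$.
- **(C2)** $|c_A(\xi)|\le\tau$ for all $A$ whenever $\psi(\xi)\ne0$.
- **(C3)** $\frac4n\sum_i\int\langle b_i,\nabla\psi\rangle^2\le1$.

**Proposition 2.** If a certificate of width $\tau$ exists, then every algorithm with $R$ rounds has worst-case expected relative error at least

$$\tfrac12\exp\big(-17(R+1)\tau/\sqrt\kappa\big).$$

We always have $R^\star\ge1$, since without a query one cannot distinguish two opposite linear losses. Also $\ln\frac1{2\varepsilon}\ge\frac12\ln\frac1\varepsilon$. So Proposition 2 implies

$$R^\star(\varepsilon)\ge\frac{\sqrt\kappa}{68\,\tau}\ln\frac1\varepsilon .\tag{3}$$

The proof has four parts. Put $T=4(R+1)\tau$, $L'=L/2$ and $x=T\sqrt{\mu/L'}$.

#### A.2.1 Construction

For $s\in[0,T]$, let $\rho_s(\xi)=\psi(\xi-s\bar b)^2$. These are probability densities. The measure $\nu$ with density $\int_0^T\rho_s\,ds$ has mass $T$. By (C1) and (C2),

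$$\rho_s(\xi)>0\quad\Longrightarrow\quad|c_A(\xi)-s|\le\tau\ \text{ for all }A.\tag{4}$$

The finitely many conditions $c_A(\xi)\le(2j+1)\tau$, for $A\in\mathcal A$ and $0\le j\le R$, partition $\mathbb R^N$ into cells. Let $\mathcal V\subseteq L^2(\nu)$ be the finite-dimensional space of functions that are constant on each cell.

The $\rho_s$-mass of a cell is continuous in $s$. A $\nu$-null cell is therefore null for every $\rho_s$, and $\int V\rho_s$ is well defined for $V\in\mathcal V$. The normalized indicators of the cells of positive mass form an orthonormal basis, which identifies $\mathcal V$ with some $\mathbb R^J$. For a set $S$ of such cells, let $P_S$ be the coordinate projection.

Let $C_i\subseteq\mathcal V$ consist of the functions that have a cell-constant representative on $\mathbb R^N$ which is nonnegative and nondecreasing in direction $b_i$. It is a linear image of a polyhedral cone, hence a closed convex cone. Define

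$$Q(V)=\frac{L'}{2n}\sum_i\operatorname{dist}(V,C_i)^2+\frac\mu2\|V\|^2-\langle f,V\rangle,\qquad\text{where }\langle f,V\rangle=\int V\rho_0 .$$

We use the following sets of cells of positive mass:

- For $0\le j\le R$, the set $S_j$ contains the cells on which $c_A\le(2j+1)\tau$ for all $A$.
- For $1\le j\le R$, the set $S_{j,A}$ contains the cells on which $c_A\le(2j-1)\tau$.

By (4), $f$ is supported on $S_0$. Also, every cell of positive mass contains a point at which the forms $c_A$ differ by at most $2\tau$. Therefore

$$S_{j-1}\subseteq S_{j,A}\subseteq S_j .\tag{5}$$

Let $i\in A$ and $S=S_{j,A}$. Since $c_A(b_i)\le0$, the indicator of $\{c_A\le(2j-1)\tau\}$ is nondecreasing along $b_i$. Products of nonnegative nondecreasing functions are nondecreasing, so $P_SC_i\subseteq C_i$. Hence

$$\operatorname{dist}(P_SV,C_i)\le\operatorname{dist}(V,C_i)\qquad\text{for all }V\in\mathcal V.\tag{6}$$

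#### A.2.2 Transport along the Tube

**Lemma 2.** Let $V,U_1,\dots,U_n$ be cell-constant, with $U_i$ nondecreasing along $b_i$. For all $s\in[0,T]$,

$$\int V\rho_s\ \ge\ \int V\rho_0-\sqrt T\,\Big(\frac1n\sum_i\|V-U_i\|^2\Big)^{1/2}.$$

*Proof.* The function $\psi^2$ has integrable gradient $2\psi\nabla\psi$, and $V$ is bounded. Thus

$$\frac d{ds}\int V\rho_s=-\frac1n\sum_i\int V\,\langle b_i,\nabla\rho_s\rangle .$$

Translating $\rho_s$ along $b_i$ cannot decrease the mean of $U_i$, so $-\int U_i\langle b_i,\nabla\rho_s\rangle\ge0$. Subtract these terms, then apply Cauchy–Schwarz and (C3):

$$\frac d{ds}\int V\rho_s\ge-\frac1n\sum_i\int(V-U_i)\langle b_i,\nabla\rho_s\rangle\ge-\Big(\frac1n\sum_i\int(V-U_i)^2\rho_s\Big)^{1/2}.$$

Integrate in $s$ and apply Cauchy–Schwarz again. ∎

#### A.2.3 The Tail of the Minimizer

**Lemma 3.** The minimizer $V^\star$ of $Q$ satisfies

$$\frac\mu2\|V^\star-P_{S_R}V^\star\|^2\ \ge\ \tfrac12e^{-3x}\,\big(Q(0)-Q(V^\star)\big).$$

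*Proof.* Write $V=V^\star$, let $U_i$ be its projection onto $C_i$, and set $\Delta^2=\frac1n\sum_i\|V-U_i\|^2$.

Averaging Lemma 2 over $s$ gives $\int V\rho_0\le\|V\|/\sqrt T+\sqrt T\Delta$. Maximizing over $\|V\|$ and $\Delta$ then yields

$$Q(0)-Q(V)\le\frac1{2\mu T}+\frac T{2L'}=\frac{1+x^2}{2\mu T}.\tag{7}$$

Since the members of $C_i$ are nonnegative, replacing $V$ by its positive part does not increase $Q$. By uniqueness of the minimizer, $V\ge0$.

We bound $V$ from below with the logarithmic test function of Moser (1961). Fix $\eta>0$ and pair the equation $\nabla Q(V)=0$ with $1/(V+\eta)\in\mathcal V$:

$$\frac{L'}n\sum_i\Big\langle U_i-V,\frac1{V+\eta}\Big\rangle+\int\frac{\rho_0}{V+\eta}=\mu\int\frac V{V+\eta}\,d\nu\le\mu T.\tag{8}$$

The map $u\mapsto u+\eta^2/(u+\eta)$ is nonnegative and nondecreasing on $[0,\infty)$. So $U_i+\eta^2/(U_i+\eta)$ lies in $C_i$, and the projection inequality gives $\langle U_i-V,1/(U_i+\eta)\rangle\ge0$. Subtracting this quantity, we obtain

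$$\Big\langle U_i-V,\frac1{V+\eta}\Big\rangle\ge\int\frac{(U_i-V)^2}{(U_i+\eta)(V+\eta)}\,d\nu\ge\big\|\ln(V+\eta)-\ln(U_i+\eta)\big\|^2 .$$

The last step uses $(a-b)^2/(ab)\ge\ln^2(a/b)$ for $a,b>0$.

Both terms on the left of (8) are thus nonnegative, and each is at most $\mu T$. By Jensen's inequality, the second term gives

$$\int\ln(V+\eta)\,\rho_0\ge-\ln(\mu T).$$

The functions $\ln(U_i+\eta)$ are nondecreasing along $b_i$. So the first term and Lemma 2 give

$$\int\ln(V+\eta)\,\rho_s\ge-\ln(\mu T)-x\qquad\text{for all }s\in[0,T].$$

Apply Jensen's inequality again and let $\eta\to0$. This yields $\int V^2\rho_s\ge e^{-2x}/(\mu T)^2$.

For $s>T/2=(2R+2)\tau$, the density $\rho_s$ vanishes on $S_R$ by (4). Integrating over these $s$ gives

$$\frac\mu2\|V-P_{S_R}V\|^2\ge\frac{e^{-2x}}{4\mu T}.$$

Compare with (7) and use $1+x^2\le e^x$. ∎

#### A.2.4 Randomized Algorithms

We hide the coordinates by a random rotation and small flat zones, following Woodworth and Srebro (2016) and Carmon et al. (2020). A radial cutoff handles queries of large norm. Fix a small $\delta>0$.

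*Flat zones.* On $\mathbb R^J$ define

$$q_i(V)=\min_{e\in[-\delta,\delta]^J}\ \frac{L'}2\operatorname{dist}(V+e,C_i)^2 .$$

This is $L'/2$ times the squared distance to a closed convex set containing $0$. It is therefore convex, $L'$-smooth, nonnegative and zero at the origin.

Let $i\in A$ and $S=S_{j,A}$. Suppose that every coordinate of $V$ outside $S$ has absolute value at most $\delta$. By (6), it is optimal for $e$ to cancel those coordinates. Hence

$$q_i(V)=q_i(P_SV).\tag{9}$$

*Cutoff.* Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. Put $\chi(w)=\chi_0(\delta\ln(1+\|w\|^2))$. Then $\chi$ vanishes for $\|w\|\ge e^{1/\delta}$, and

$$\|\nabla\chi\|\le\frac{C\delta}{\sqrt{1+\|w\|^2}},\qquad\|\nabla^2\chi\|\le\frac{C\delta}{1+\|w\|^2}.$$

Let $q\ge0$ be any convex $L'$-smooth function with $q(0)=0$. It satisfies $q\le L'\|w\|^2/2$ and $\|\nabla q\|\le L'\|w\|$. So $\chi q$ has a Lipschitz gradient, and $\|\nabla^2(\chi q)-\chi\nabla^2q\|\le C_0\delta L$ almost everywhere, for a universal constant $C_0$.

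*The instance.* Let $Z\in\mathbb R^{d\times J}$ have uniformly random orthonormal columns $Z_k$. Set

$$\ell_i(w)=\chi(w)\,q_i(Z^\top w)+\frac{C_0\delta L}2\|w\|^2-\langle f,Z^\top w\rangle .$$

For small $\delta$, these losses are convex and $L$-smooth. The same holds for the losses $\ell_i^S$ obtained by replacing $q_i(Z^\top w)$ with $q_i(P_SZ^\top w)$.

*Simulation.* We may assume that every $A\in\mathcal A$ has one worker in every round, since after enlarging $H$ this only helps the algorithm. In the *ideal run*, worker $A$ in round $j$ is answered using the losses $\ell_i^S$ with $S=S_{j,A}$. The algorithm's rules are extended arbitrarily to inconsistent transcripts.

By (5) and induction, each point $p$ returned to this worker depends only on the seed and the columns of $Z$ indexed by $S$. The same holds for the output, with $S=S_R$.

Given the seed and these columns, any other column $Z_k$ is uniform on the unit sphere of a subspace of dimension at least $d-J$. If $\|p\|\le e^{1/\delta}$, then $\langle Z_k,p\rangle$ has conditional second moment at most $e^{2/\delta}/(d-J)$. The number of points does not depend on $d$. So with probability tending to 1 as $d\to\infty$, every returned point and the output satisfy

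$$\|p\|>e^{1/\delta}\qquad\text{or}\qquad|\langle Z_k,p\rangle|<\delta\ \text{ for all }k\notin S.\tag{10}$$

In either case, $\ell_i$ and $\ell_i^S$ agree in a neighborhood of a returned point $p$ for all $i\in A$. The first case uses the cutoff, and the second uses (9). By convexity, $p$ is then also the answer for the true losses, with the same values and gradients. On this event the real run equals the ideal run.

*The error.* The function $F$ is invariant under reflection through the range of $Z$. Its minimizer therefore has the form $ZV_\delta$. The function $V\mapsto F(ZV)$ is $\mu$-strongly convex and does not depend on $Z$ or $d$. It converges locally uniformly to $Q$ as $\delta\to0$. Hence $V_\delta\to V^\star$ and $F^\star\to Q(V^\star)$.

Take $\delta$ so small that $e^{1/\delta}\ge2\|f\|/\mu$. If the output falls in the first case of (10), then $F(\hat w)\ge F(0)$, and the relative error is at least 1. In the second case, strong convexity gives

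$$F(\hat w)-F^\star\ge\frac\mu2\Big(\|V_\delta-P_{S_R}V_\delta\|-\delta\sqrt J\Big)_+^2 .$$

The worst case over instances is at least the average over $Z$. Let $d\to\infty$ and then $\delta\to0$. By Lemma 3, the worst-case relative error is at least $\frac12e^{-3x}$. Since $3x=12\sqrt2\,(R+1)\tau/\sqrt\kappa$, Proposition 2 follows. ∎

### A.3 Proof of Theorem 1

Assume $\sigma>0$, and take maximizing vectors $b_i$ in Lemma 1. Projecting $\bar b$ onto each cone gives unit vectors $a_A$ with

$$\langle a_A,\bar b\rangle\ge\sigma,\qquad\langle a_A,b_i\rangle\le0\quad\text{for }i\in A.$$

Divide all $b_i$ by $\sqrt{18}$, and then set $c_A(\xi)=\langle a_A,\xi\rangle/\langle a_A,\bar b\rangle$. This gives (C1).

Let $\phi$ be the standard Gaussian density, and let $t_0=\sqrt{2\ln(4|\mathcal A|)}$. Define the 1-Lipschitz function

$$h(\xi)=\min\Big\{1,\ \big(t_0+1-\max_A|\langle a_A,\xi\rangle|\big)_+\Big\}.$$

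A union bound gives $\zeta^2:=\int h^2\phi\ge1-2|\mathcal A|e^{-t_0^2/2}=\frac12$. Put $\psi=h\sqrt\phi/\zeta$. For any vector $b$,

$$\langle b,\nabla\psi\rangle=\big(\langle b,\nabla h\rangle-\tfrac12h\,\langle b,\xi\rangle\big)\sqrt\phi/\zeta .$$

Hence $4\int\langle b,\nabla\psi\rangle^2\le4\cdot\frac94\|b\|^2/\zeta^2\le18\|b\|^2$, which gives (C3).

Finally, (C2) holds with $\tau=\sqrt{18}\,(t_0+1)/\sigma\le14\sqrt{\ln(2|\mathcal A|)}/\sigma$. Now apply (3). ∎

### A.4 Proof of Theorem 2

*The local models.* Apply (2) with $a_i=\omega_i-1$, and use Jensen's inequality over $A$. This gives $\frac1n\sum_i(\omega_i-1)^2\le\sigma^2$. At most $4\sigma^2n$ indices therefore lie outside $I$, and $\frac1n\sum_{i\notin I}\ell_i$ is $4\sigma^2L$-smooth.

Fix an iteration, and write $x=x_t$, $\bar w=x_{t+1}$ and $\lambda=\gamma-\mu$. Let $m_A$ be the local objective of worker $A$, and let $m=\sum_A\pi_Am_A$. We add a common constant to the $m_A$ so that $m$ equals $F+\frac\lambda2\|\cdot-y\|^2$ with the losses outside $I$ linearized at $y$. Since $\lambda\ge4\sigma^2L$,

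$$F(w)\le m(w)\le F(w)+\tfrac\lambda2\|w-y\|^2 .\tag{11}$$

*Averaging.* Let $v=\sum_A\pi_A\|w_A-\bar w\|^2$. For quantities $X_{Ai}$, write

$$[X_{Ai}]=\sum_A\pi_A\,\frac1n\sum_{i\in I}\frac{W_{Ai}}{\omega_i}X_{Ai}.$$

Expanding $m_A$ about $w_A$, and then about $\bar w$, gives two identities. For every $u$,

$$m(u)=\sum_A\pi_Am_A(w_A)+[D_i(u,w_A)]+\tfrac\gamma2\|u-\bar w\|^2+\tfrac\gamma2v,$$

$$\sum_A\pi_Am_A(w_A)=m(\bar w)+\Gamma+[D_i(w_A,\bar w)]+\tfrac\gamma2v,$$

where $\Gamma=\sum_A\pi_A\langle\nabla m_A(\bar w),w_A-\bar w\rangle$.

Put $a_i=(\nabla\ell_i(\bar w)-\nabla\ell_i(x))/\omega_i$ for $i\in I$, and $a_i=0$ otherwise. The gradient $\nabla m_A(\bar w)$ equals $\frac1n\sum_i(W_{Ai}-1)a_i$ plus a vector independent of $A$. That vector contributes nothing to $\Gamma$. Young's inequality and (2) give

$$\Gamma\ge-\gamma v-\frac{\sigma^2}{4\gamma n}\sum_i\|a_i\|^2 .$$

We use the standard inequality $\|\nabla\ell_i(u)-\nabla\ell_i(w)\|^2\le2LD_i(u,w)$. Since $\omega_i\ge\frac12$ on $I$, passing through $w_A$ gives

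$$\frac1n\sum_i\|a_i\|^2\le4\big[\|\nabla\ell_i(\bar w)-\nabla\ell_i(x)\|^2\big]\le16L\,\big[D_i(w_A,\bar w)+D_i(x,w_A)\big].$$

Because $4\sigma^2L/\gamma\le\frac12$, these relations and (11) yield

$$F(\bar w)+\tfrac\gamma2\|u-\bar w\|^2\le F(u)+\tfrac\lambda2\|u-y\|^2-[D_i(u,w_A)]+\tfrac12[D_i(x,w_A)].\tag{12}$$

*Acceleration.* Add (12) at $u=x$ with weight $1-\theta$ to (12) at $u=w^\star$ with weight $\theta$. Since $\theta\le\frac12$, the divergence terms have a nonpositive sum.

Let $u_\theta=(1-\theta)x+\theta w^\star$. For every $w$,

$$(1-\theta)\|x-w\|^2+\theta\|w^\star-w\|^2=\|u_\theta-w\|^2+\theta(1-\theta)\|x-w^\star\|^2 .$$

We obtain

$$F(\bar w)-F^\star+\tfrac\gamma2\|\bar w-u_\theta\|^2\le(1-\theta)(F(x)-F^\star)+\tfrac\lambda2\|y-u_\theta\|^2-\tfrac\mu2\theta(1-\theta)\|x-w^\star\|^2 .$$

The definitions give

$$\bar w-u_\theta=\theta(z_{t+1}-w^\star),\qquad y-u_\theta=\theta\,\frac{(z_t-w^\star)+\theta(x-w^\star)}{1+\theta}.$$

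We have $\gamma\theta^2=\mu$ and $\lambda\theta^2=\mu(1-\theta^2)$. By convexity of the squared norm,

$$\lambda\|y-u_\theta\|^2\le\mu(1-\theta)\big(\|z_t-w^\star\|^2+\theta\|x-w^\star\|^2\big).$$

Therefore $\Psi_t=F(x_t)-F^\star+\frac\mu2\|z_t-w^\star\|^2$ satisfies

$$\Psi_{t+1}\le(1-\theta)\Psi_t .\tag{13}$$

Since $\Psi_0\le2(F(0)-F^\star)$, the theorem follows. ∎

### A.5 Proof of Theorem 3

Let $\bar\sigma=\max\{\sigma,\kappa^{-1/2}\}$. Define the pseudometric

$$\mathsf d(u,w)=\Big(\frac1n\sum_i\|\nabla\ell_i(u)-\nabla\ell_i(w)\|^2\Big)^{1/2}.$$

Smoothness and cocoercivity give $\mathsf d(u,w)\le L\|u-w\|$ and $\mathsf d(u,w)^2\le L\langle\nabla\ell(u)-\nabla\ell(w),u-w\rangle$.

We work with problems of the form $\varphi=\ell+\frac\beta2\|\cdot-z\|^2$, up to a constant, with $\beta>0$. Let $p$ denote the minimizer of $\varphi$.

*One step.* The procedure $\mathrm{Step}(\varphi,x)$ takes two rounds. It first computes $\nabla\ell(x)$. It then draws $A\sim\pi$, selects a layout that contains $A$, and returns the minimizer $\hat x$ of

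$$\langle\nabla\ell(x),w\rangle+\frac1n\sum_iW_{Ai}D_i(w,x)+\frac\beta2\|w-z\|^2 .$$

The gradient of this function at $p$ is $\frac1n\sum_i(W_{Ai}-1)(\nabla\ell_i(p)-\nabla\ell_i(x))$. Strong convexity and (2) give

$$\mathbb E\|\hat x-p\|^2\le(\bar\sigma/\beta)^2\,\mathsf d(x,p)^2 .\tag{14}$$

*Repairing the anchor.* Let $u_0=1/\bar\sigma$ and $u_{j+1}=\frac32u_j^{2/3}$. We construct procedures $\mathrm{Repair}_j(\varphi,x)$ that call Step $2^j-1$ times. For every $\varphi$ and $x$, the output $x'$ satisfies

$$\mathbb E\,\mathsf d(x',p)^2\le(L\bar\sigma u_j)^2\|x-p\|^2 .\tag{15}$$

$\mathrm{Repair}_0$ returns $x$. For $\mathrm{Repair}_{j+1}$, put $\eta=L\bar\sigma^2u_j^{4/3}$ and $\varphi'=\varphi+\frac\eta2\|\cdot-x\|^2$. Starting from $x$, apply $\mathrm{Repair}_j$, then Step, then $\mathrm{Repair}_j$, all for the problem $\varphi'$.

Let $p'$ minimize $\varphi'$. Then $\nabla\varphi(p')=\eta(x-p')$, so

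$$0\le\frac{\mathsf d(p',p)^2}L\le\eta\,\langle x-p',p'-p\rangle\le\frac\eta4\|x-p\|^2 .$$

In particular, $\|x-p'\|\le\|x-p\|$. Applying (15), (14) and (15) to $\varphi'$ gives

$$\big(\mathbb E\,\mathsf d(x',p')^2\big)^{1/2}\le(L\bar\sigma u_j)^2\,\frac{\bar\sigma}\eta\,\|x-p\|=L\bar\sigma u_j^{2/3}\|x-p\| .$$

Adding $\mathsf d(p',p)\le\frac12L\bar\sigma u_j^{2/3}\|x-p\|$ proves (15) for $j+1$.

The recursion has the solution $u_j=\frac{27}8(\frac8{27}u_0)^{(2/3)^j}$, and $u_0\le\sqrt\kappa$. For $j=\lceil\log_{3/2}\log_2(2\kappa)\rceil$ we get $u_j<7$ and $2^j=O(\ln^2(2\kappa))$. If $\beta=14L\bar\sigma^2$, then $\mathrm{Repair}_j$ followed by Step halves the root-mean-square distance to $p$.

*The outer loop.* Use the updates of $y$ and $z_t$ from Algorithm 1, with $\gamma=14L\bar\sigma^2\in[14\mu,14L]$ and $\theta=\sqrt{\mu/\gamma}$. Let $p$ minimize $\varphi=F+\frac{\gamma-\mu}2\|\cdot-y\|^2$. The exact choice $x_{t+1}=p$ satisfies (12) without the divergence terms, and hence satisfies (13).

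We instead obtain $x_{t+1}$ by $k$ halvings, starting from $y$. The initial distance is $\|y-p\|\le\|y-w^\star\|\le\sqrt{2\Psi_t/\mu}$.

The function $\sqrt{F-F^\star}$ is $\sqrt{(L+\mu)/2}$-Lipschitz. So $\sqrt{\Psi_{t+1}}$ is Lipschitz in $x_{t+1}$ with constant $\sqrt{(L+\mu+\gamma)/2}\le\sqrt{8L}$. Conditionally on the past,

$$(\mathbb E\Psi_{t+1})^{1/2}\le\big(\sqrt{1-\theta}+4\sqrt\kappa\,2^{-k}\big)\sqrt{\Psi_t}\le(1-\theta/4)\sqrt{\Psi_t},$$

where we take $k=\lceil\log_2(16\sqrt\kappa/\theta)\rceil=O(\ln(2\kappa))$.

Thus $O(\bar\sigma\sqrt\kappa\ln\frac1\varepsilon)$ outer iterations suffice, and each takes $O(\ln^3(2\kappa))$ rounds. ∎

### A.6 Proofs for Section 5

*Theorem 4(a).* Enlarging working sets only helps the algorithm, so it suffices to prove the first statement. Use coordinates $\xi_0$ and $(\xi_A)_{A\in\mathcal A}$, and set

$$b_i=e_0+\sum_{A\ni i}e_A,\qquad c_A(\xi)=\frac{\xi_0-\xi_A}{1-|A|/n}.$$

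Then (C1) holds, and $\|b_i\|^2\le1+r$.

In this paragraph $\pi$ denotes the circle constant. Put $a=\pi\sqrt{1+r}$. Let $\psi$ be the product over all coordinates of $a^{-1/2}\cos(\pi\xi_k/(2a))$, extended by zero outside $[-a,a]$. The mixed terms integrate to zero, so

$$4\int\langle b_i,\nabla\psi\rangle^2=\frac{\pi^2\|b_i\|^2}{a^2}\le1 .$$

This is (C3), and (C2) holds with $\tau=4a$. Apply (3). ∎

*Theorem 4(b).* Assign each example independently to a uniformly random set of $r$ workers. Take the uniform distribution on the workers, with weights $W_{ki}=(K/r)\mathbf 1[i\in A_k]$. Let $X_i=(W_{ki}-1)_k\in\mathbb R^K$. Then

$$\sigma^2\le\frac1{Kn}\,\lambda_{\max}\Big(\sum_iX_iX_i^\top\Big).$$

Each $X_i$ is orthogonal to $\mathbf 1$ and has squared norm $\Lambda=K(K-r)/r$. By symmetry, $\mathbb E\sum_iX_iX_i^\top$ has largest eigenvalue $M=n\Lambda/(K-1)\le nK/r$.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). It concerns independent positive semidefinite $K\times K$ matrices of norm at most $\Lambda$ whose expected sum has norm $M$. It states that their sum has norm at least $2M$ with probability at most $K(e/4)^{M/\Lambda}$. Here that probability is at most $Ke^{-n/(3K)}$.

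By the scalar Chernoff bound, some worker receives more than $2rn/K$ examples with probability at most $Ke^{-n/(3K)}$. The two probabilities sum to less than 1. So a layout with the stated loads and $\sigma^2\le2/r$ exists, and Theorem 2 applies. ∎

*The example with $\sigma=1/K$.* Take the uniform distribution and $W_{Ai}=\mathbf 1[i\in A]$. Cauchy–Schwarz on each share gives $\sigma\le1/K$. For the reverse inequality, use Lemma 1 with $b_i=e_k$ on the $k$-th share. ∎

*Proposition 1(a).* Let $k(i)$ be the bucket of example $i$, and set $b_i=(e_0+e_{k(i)})/\sqrt2$. For a working set $A$, let $a_A=e_0-\sum_ke_k$, where the sum runs over the buckets in $A$.

This vector is orthogonal to $b_i$ for all $i\in A$. It satisfies $\|a_A\|^2\le2m/B$ and $\langle a_A,\bar b\rangle\ge1/(2\sqrt2)$. Lemma 1 gives $\sigma\ge\frac14\sqrt{B/m}$. ∎

*Proposition 1(b).* Take the uniform distribution on the $rq$ working sets, with $W_{Ai}=q\,\mathbf 1[i\in A]$. Regard $a_i$ as a random variable $a$, with $i$ uniform on $[n]$. The chosen forms $g_1,\dots,g_r$ are pairwise independent random variables. So the functions $\mathbb E[a\mid g_j]-\mathbb Ea$ are projections of $a$ onto mutually orthogonal subspaces.

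The left side of (2) is the average of their squared norms. By Bessel's inequality, it is at most $\mathbb E a^2/r$. ∎
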